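# Infinite Expected Runtime of a (1+1)-ES with Augmented Lagrangian Constraint Handling on a Strongly Convex Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the convergence analysis of the augmented Lagrangian (1+1)-ES of Atamna, Auger, and Hansen can be extended beyond functions that are positive homogeneous of degree 2. For every sufficiently large dimension $n$, we give a strongly convex polynomial of degree $2n$, subject to one linear constraint, on which the algorithm has infinite expected runtime with its original parameters. This holds for every initial state and every closed target ball around the optimum that does not contain the initial point. From an explicit set of initial states with small step-size, the time needed to come within distance $1/n$ of the optimum is doubly exponential in $n$, except with exponentially small probability. No stability assumption is made.

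**Keywords:** Augmented Lagrangian, constrained optimization, evolution strategies, lower bounds

## 1. INTRODUCTION

The (1+1) evolution strategy (ES) with 1/5th success rule is well understood on unconstrained problems. On smooth strongly convex functions it converges linearly, and its expected runtime is logarithmic in the inverse accuracy [1, 10]. Since it never leaves its initial sublevel set, the growth of the function outside this set plays no role. The algorithm can fail on nonsmooth ridges [9]. For a non-elitist ES, local linear convergence has recently been derived from the behavior on the quadratic model at the optimum [8].

To handle a constraint, Arnold and Porter [2] let the (1+1)-ES minimize an augmented Lagrangian whose parameters change after each success. Atamna, Auger, and Hansen [4] analyze a simplified version of this algorithm for one linear constraint. When the centered augmented Lagrangian is positive homogeneous of degree 2, they obtain a normalized Markov chain, and they deduce linear behavior from its assumed stability. The approach is developed further in [5, 6]. The simulations in [4] show convergence on convex quadratic functions for the penalty parameter $\chi=2^{1/n}$, and divergence is reported for the much larger value $\chi=2$. One may therefore hope that, for $\chi=2^{1/n}$, homogeneity is only a requirement of the proof technique, and that the guarantees of the unconstrained case hold on all smooth strongly convex problems.

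We show that this is false. We take the constrained sphere problem of [4] and add the term $g(\mathbf x)^{2n}/(2n)$, where $g$ is the constraint function. For large $n$, and with the parameters of [4], we prove the following (Theorem 1).

- From an explicit set of initial states, coming within distance $1/n$ of the optimum takes more than $\exp(e^{\kappa n})$ iterations with probability at least $1-e^{-\kappa n}$, for a constant $\kappa>0$.
- From every initial state, the expected time to enter a closed ball around the optimum is infinite, unless the ball contains the initial point.
- The expected distance to the optimum grows exponentially with time, unless the algorithm starts in a state from which it never moves.

The same holds for $\chi=2^{\omega/n}$ with any fixed $\omega\in(0,3)$. We know of no earlier proof that the algorithm fails with its original parameters on a smooth convex problem with one linear constraint.

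The cause is a form of what control engineers call integrator windup [3]. While the step-size is small, the Lagrange factor accumulates the constraint value. Once the step-size has recovered, the accumulated value is large enough to drive the solution from distance $A$ on one side of the constraint boundary to distance $3A/\omega$ on the other side. The added term stops this movement early, which makes the step-size small again, and the process repeats with growing amplitude. The remaining coordinates diffuse far away in the meantime, and they can only return slowly.

Sections 2 to 4 describe the problem, its augmented Lagrangian, and the algorithm. Section 5 analyzes the oscillation and derives the lower bounds. Section 6 discusses their scope.

### 1.1 Notations

We write $[\mathbf x]_i$ for the $i$th component of $\mathbf x$ and $\|\mathbf x\|$ for its Euclidean norm. Iteration $t$ leads from time $t$ to time $t+1$, and $\mathbb E_t$ is the expectation given the run up to time $t$. The positive constants $C$ and $c$ may change from line to line. They depend only on $\omega$, as do the constants in $O(\cdot)$. We write $x\asymp y$ if $cy\le x\le Cy$. The notation $o(\cdot)$ refers to $n\to\infty$ with all other constants fixed, uniformly over the states considered.

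## 2. OPTIMIZATION PROBLEM

Let $p=2n$. Our problem is

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)=\frac12\|\mathbf x\|^2+\frac1p\,g(\mathbf x)^p\quad\text{subject to}\quad g(\mathbf x)=1-[\mathbf x]_1\le0 . \tag{1}$$

The function $f$ is a strongly convex polynomial. The optimum is $\mathbf x_{\rm opt}=(1,0,\dots,0)^T$, the constraint is active there, and the Lagrange multiplier is $\lambda_{\rm opt}=1$. The added term vanishes on the constraint boundary, together with its derivatives of order less than $p$.

## 3. AUGMENTED LAGRANGIAN APPROACH

The fitness used in [4] is $h(\mathbf x,\lambda,\mu)=f(\mathbf x)+\lambda g(\mathbf x)+\frac\mu2g^2(\mathbf x)$, with $\lambda\in\mathbb R$ and $\mu>0$. We use the coordinates

$$\gamma=g(\mathbf x),\qquad \mathbf z=([\mathbf x]_2,\dots,[\mathbf x]_n)^T,\qquad \ell=\lambda-1 .$$

Then $\|\mathbf x-\mathbf x_{\rm opt}\|^2=\gamma^2+\|\mathbf z\|^2$ and

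$$h=\tfrac12+\varphi(\gamma)+\tfrac12\|\mathbf z\|^2,\qquad \varphi(s)=\ell s+R(s),\qquad R(s)=\frac{1+\mu}2s^2+\frac{s^p}p . \tag{2}$$

When $|\ell|$ is large, $\varphi$ is almost linear until $|s|$ approaches $|\ell|^{1/(p-1)}$, where the last term acts as a wall. The next lemma bounds the set on which $\varphi$ is almost constant.

**Lemma 1.** *Let $y\in\mathbb R$, $q>0$, and $L=\{s:|\varphi(s)-y|\le q\}$. The Lebesgue measure of $L$ is at most $5q^{1/p}$. If $\varphi''\ge k>0$ on an interval $J$, the measure of $L\cap J$ is at most $4\sqrt{q/k}$.*

PROOF. Each of the two sets is a union of at most two intervals on which $\varphi$ is monotone. Let $[s_1,s_2]$ be one on which $\varphi$ increases, the other case being analogous. Then

$$2q\ge\int_{s_1}^{s_2}\big(\varphi'(s)-\varphi'(s_1)\big)\,ds .$$

The integrand is at least $s^{p-1}-s_1^{p-1}\ge2^{2-p}(s-s_1)^{p-1}$, so $s_2-s_1\le2(pq/2)^{1/p}\le\frac52q^{1/p}$. Inside $J$, the integrand is at least $k(s-s_1)$, so $s_2-s_1\le2\sqrt{q/k}$. □

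## 4. ALGORITHM

We recall Algorithm 1 of [4]. Its state is $(\mathbf X_t,\sigma_t,\lambda_t,\mu_t)$ with $\sigma_t,\mu_t>0$. Variables that are not updated keep their values.

**Algorithm 1** (iteration $t$)

1. Sample $\mathbf X'=\mathbf X_t+\sigma_t\mathbf Z_{t+1}$, with $\mathbf Z_{t+1}$ standard normal in $\mathbb R^n$.
2. Let $\Delta g=g(\mathbf X')-g(\mathbf X_t)$ and $\Delta h=h(\mathbf X',\lambda_t,\mu_t)-h(\mathbf X_t,\lambda_t,\mu_t)$.
3. If $\Delta h\le0$ (a *success*), set $\mathbf X_{t+1}=\mathbf X'$, $\ \sigma_{t+1}=2^{1/n}\sigma_t$, $\ \lambda_{t+1}=\lambda_t+\mu_tg(\mathbf X')$, and
$$\mu_{t+1}=\begin{cases}\chi^{1/4}\mu_t&\text{if }\mu_tg^2(\mathbf X')<k_1|\Delta h|/n\ \text{ or }\ k_2|\Delta g|<|g(\mathbf X_t)|,\\ \chi^{-1}\mu_t&\text{otherwise.}\end{cases}$$
4. Otherwise (a *failure*), set $\sigma_{t+1}=2^{-1/(4n)}\sigma_t$.

We fix $k_1,k_2>0$ and $\omega\in(0,3)$, and take $\chi=2^{\omega/n}$. The setting of [4] is $k_1=3$, $k_2=5$, and $\omega=1$.

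We attach the index $t$ to the quantities of Section 3. Let $\xi_t=-[\mathbf Z_{t+1}]_1$, and let $\boldsymbol\zeta_t$ consist of the other components of $\mathbf Z_{t+1}$. Then $\Delta h=\Delta\varphi_t+Q_t$, where

$$\Delta\varphi_t=\varphi_t(\gamma_t+\sigma_t\xi_t)-\varphi_t(\gamma_t),\qquad Q_t=\sigma_t\mathbf z_t^T\boldsymbol\zeta_t+\tfrac12\sigma_t^2\|\boldsymbol\zeta_t\|^2 .$$

Let $S_t$ be the indicator of a success, and define

$$a=\frac{\ln2}4,\qquad b=\omega a,\qquad F_t=\varphi_t'(\gamma_t),\qquad U_t=\frac{\ell_t}{n\mu_t}.$$

The step-size update reads

$$\ln(\sigma_{t+1}/\sigma_t)=a(5S_t-1)/n . \tag{3}$$

We call a success *regular* if $k_2\sigma_t|\xi_t|<|\gamma_t|$. After a regular success,

$$\mu_{t+1}=e^{b/n}\mu_t,\qquad U_{t+1}=e^{-b/n}(U_t+\gamma_{t+1}/n). \tag{4}$$

### 4.1 Invariance

Since $p$ is even, all updates are invariant under $(\gamma,\ell,\xi)\mapsto(-\gamma,-\ell,-\xi)$. It is therefore enough to study a crossing of the constraint boundary in one direction.

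## 5. ANALYSIS

We first define a set of states that the algorithm revisits with high probability, each time with a larger penalty factor. We then show that the return from far away is slow, and that this set can be reached from every state in which the algorithm can move.

Constants are chosen in the following order:

1. a small $\rho>0$, depending on $\omega$;
2. an integer $K$ with $e^{-bK}\le\rho$;
3. a small $\varepsilon>0$, depending on $\rho$ and $K$;
4. a small $\eta>0$, depending on all the above.

Finally, $n$ is large in terms of these constants and of $k_2$. We set $\Gamma=e^{\rho p}$ and $N=n^3$.

### 5.1 Turning States

**Definition 1.** A state is a *turning state* with amplitude $A=|\gamma|$ if

- (T1) $\mu\ge1$ and $\Gamma^{-1}\le A^{p-2}/\mu\le\Gamma$;
- (T2) $|U|\le2A/b$;
- (T3) $A/\Gamma\le\sigma\le\varepsilon A/n$;
- (T4) $\|\mathbf z\|\le\sqrt n\,\mu A$;
- (T5) $|F|\ge\mu A/\Gamma^2$.

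Informally, the solution is near the wall and the step-size is small. Suppose that the algorithm starts in a turning state with amplitude $A$, and let $B_t$ be the indicator of $|\Delta\varphi_t|\le\sqrt\eta\,|\ell_t|A/n$.

**Lemma 2.** *There is a constant $\kappa_1>0$ such that the following properties all hold with probability at least $1-e^{-\kappa_1n}$.*

- *(G1) For all $t<N$, we have $|\xi_t|\le\sqrt n$, $\ \|\boldsymbol\zeta_t\|\le2\sqrt n$, $\ |\mathbf z_t^T\boldsymbol\zeta_t|\le\eta\sqrt n\|\mathbf z_t\|$, and $\|\mathbf z_t+\sigma_t\boldsymbol\zeta_t\|\ge\sigma_t\sqrt n/2$.*
- *(G2) If iteration $t<N$ is a success, then $|F_{t+1}|\ge\mu_t\sigma_t/\Gamma$.*
- *(G3) For each $Y_t\in\{S_t,\,|\xi_t|,\,\xi_tS_t,\,B_t\}$ and each interval $I\subset[0,N)$ of at most $n$ iterations, $\ \big|\sum_{t\in I}(Y_t-\mathbb E_tY_t)\big|\le\eta n$.*

PROOF. Each inequality in (G1) fails with exponentially small probability by Gaussian and chi-squared tail bounds. For the last one, project onto the orthogonal complement of $\mathbf z_t$.

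After a success with $\gamma_{t+1}=s$, we have $F_{t+1}=\ell_t+\mu_ts+(1+\beta\mu_t)s+s^{p-1}$, where $\beta\in\{\chi^{1/4},\chi^{-1}\}$. For each $\beta$, this function of $s$ has derivative at least $\mu_t$. Hence (G2) fails at $t$ only if $\xi_t$ lies in one of two intervals of length at most $2/\Gamma$.

Since $|Y_t|\le1+|\xi_t|$, the differences in (G3) are conditionally sub-Gaussian with an absolute constant. Azuma's inequality bounds the failure probability for one interval by $2e^{-c\eta^2n}$. A union bound over polynomially many events completes the proof. □

We note two consequences. First, (G1) and (T4) give

$$\|\mathbf z_t\|\le\sqrt n\Big(\mu_0A+2\sum_{i<t}\sigma_i\Big)\qquad(t\le N). \tag{5}$$

Second, let $I\subset[0,N)$ be any interval, and let $w_t>0$ satisfy $|\ln(w_{t+1}/w_t)|\le C/n$ on $I$. Then

$$\Big|\sum_{t\in I}w_t(Y_t-\mathbb E_tY_t)\Big|\le C\eta\Big(\sum_{t\in I}w_t+n\max_{t\in I}w_t\Big). \tag{6}$$

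To see this, cut $I$ into blocks of $n$ iterations, the last one possibly shorter. By (G3) and summation by parts, each block contributes at most $C\eta n$ times its smallest weight.

### 5.2 From One Turning State to the Next

In Lemmas 3 to 5, the initial state is a turning state with $\gamma_0=A>0$, and the run satisfies (G1)–(G3). In the first phase, the solution hardly moves and the Lagrange factor winds up.

**Lemma 3.** *The $Kn$-th success is completed at a time $t_1=O(n^2)$. For all $t\le t_1$,*

$$|\gamma_t-A|\le\rho A,\qquad A\Gamma^{-13}\le\sigma_t\le\rho A/n,\qquad\sum_{i<t}\sigma_i\le\rho A .$$

*Moreover, $\mu_{t_1}=e^{bK}\mu_0$ and $U_{t_1}=A/b+O(\rho A)$.*

PROOF. We consider times $t\le\min(t_1,N)$, and show at the end that $t_1<N$.

*Upper bounds.* By (T3), $\sigma_t\le\bar\sigma:=2^K\varepsilon A/n$. The total decrease of the step-size is at most $\sigma_0$ plus its total increase. Hence

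$$(1-e^{-a/n})\sum_{i<t,\ S_i=0}\sigma_i\le\sigma_0+(e^{4a/n}-1)Kn\bar\sigma ,$$

and so $\sum_{i<t}\sigma_i\le CKn\bar\sigma$. By (6), also $\sum_{i<t}\sigma_i|\xi_i|\le CKn\bar\sigma$. For small $\varepsilon$, this gives the three upper bounds. By (G1), all successes are then regular, so $\mu_0\le\mu_t\le e^{bK}\mu_0$.

*Lower bound on the step-size.* By (T1), on the interval $[0,(1+2\rho)A]$ we have

$$\varphi_t''\le2e^{bK}\mu_0+p\,\Gamma^3\mu_0\le\mu_0\Gamma^4 . \tag{7}$$

Call iteration $t$ *easy* if $|F_t|\ge\mu_0\Gamma^5\sigma_t$, and *hard* otherwise. Whenever $|\xi_t|\le\sqrt n$ and $\|\boldsymbol\zeta_t\|\le2\sqrt n$, inequality (7) gives

$$\Delta h\le\sigma_t(F_t\xi_t+\mathbf z_t^T\boldsymbol\zeta_t)+3n\sigma_t^2\mu_0\Gamma^4 .$$

The expression in parentheses is centered normal with standard deviation at least $|F_t|$. An easy iteration therefore has $\mathbb E_tS_t\ge\frac12-o(1)$. By (G3) and (3), the step-size increases over any $n$ consecutive easy iterations. Over an arbitrary run of easy iterations, it thus decreases by a factor of at most $e^a<2$.

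Let $\sigma_*=A\Gamma^{-6}$, and let $J$ be a maximal interval of times with $\sigma_t<\sigma_*$. By (T3), the step-size at the start of $J$ is at least $\sigma_*/2$. Failures leave $F_t$ unchanged, while a success in $J$ gives

$$F_{t+1}-F_t=\varphi_t'(\gamma_{t+1})-\varphi_t'(\gamma_t)+\mu_{t+1}\gamma_{t+1}\ge\mu_0\big((1-\rho)A-\Gamma^4\sigma_*\sqrt n\big)\ge\mu_0A/2 .$$

A hard iteration in $J$ has $|F_t|<\mu_0A/\Gamma$. Consequently, all hard iterations in $J$ have the same value $F_t=F_*$.

At the first of them, if there is one, the step-size is at least $\sigma_*/4$. If no success has occurred before it, then $F_*=F_0$ and (T5) applies. Otherwise, the last success had step-size at least $\sigma_*/8$ and (G2) applies. In both cases $|F_*|\ge\mu_0\sigma_*/(8\Gamma)$, so every hard iteration in $J$ has $\sigma_t\ge\sigma_*/(8\Gamma^6)$.

Every time in $J$ is reached by a possibly empty run of easy iterations that begins at the start of $J$ or just after a hard iteration. Hence $\sigma_t\ge\sigma_*/(32\Gamma^6)\ge A\Gamma^{-13}$.

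*Conclusion.* By (3), $t\le5Kn+(n/a)\ln(\sigma_0/\sigma_t)=O(n^2)$, so $t_1=O(n^2)<N$. Applying (4) $Kn$ times and using (T2) gives the values of $\mu_{t_1}$ and $U_{t_1}$. □

In the second phase, the step-size grows and the solution crosses the boundary. Define

$$m=\frac1{\sqrt{2\pi}},\qquad v_t=\frac{2m}{3a}\,n\sigma_t,\qquad W_t=\ell_t^{1/(p-1)},\qquad u_0=\frac12\Big(\frac1b-\frac2{3a+b}\Big).$$

The assumption $\omega<3$ is equivalent to $u_0>0$.

**Lemma 4.** *There is a time $t_2=O(n^2)$, $t_2>t_1$, such that for all $t\in[t_1,t_2]$,*

$$\gamma_t=A-v_t+O(\rho A), \tag{8}$$

$$U_t=\frac Ab-\frac{v_t}{3a+b}+O(\rho A), \tag{9}$$

$$U_t\ge u_0A,\qquad\mu_t\ge\frac{\mu_0}{2\rho},\qquad W_t=A+O(\rho A),\qquad\sum_{i<t}\sigma_i\le CA . \tag{10}$$

*Moreover, $\gamma_{t_2}=-(1-\eta)W_{t_2}+o(A)$.*

PROOF. By Lemma 3 and (5), the conditions

$$U_t\ge u_0A,\quad\mu_t\ge\mu_0,\quad v_t\le3A,\quad|\gamma_t|\le2A,\quad\|\mathbf z_t\|\le n^{3/4}\mu_tA \tag{11}$$

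hold at $t_1$. Let $t_2$ be the first time $t\ge t_1$ at which $t=N$, or (11) fails, or $\gamma_t\le-(1-\eta)W_t$. We show that only the last alternative occurs.

*One iteration.* Let $t_1\le t<t_2$. By (11) and (T1), $W_t\ge A/2$ and $\sigma_t\sqrt n=o(A)$. Therefore, for all $s\ge\gamma_t-\sigma_t\sqrt n$,

$$\varphi_t'(s)\ge\ell_t-6\mu_tA-(1-\eta/2)^{p-1}\ell_t\ge\ell_t/2 .$$

It follows that $S_t$ is the indicator of $\xi_t<0$, unless $|\xi_t|>\sqrt n$ or $|\xi_t|\le2|Q_t|/(\ell_t\sigma_t)$. Given the state, $Q_t$ is independent of $\xi_t$, and (11) gives $\mathbb E_t|Q_t|/(\ell_t\sigma_t)=O(n^{-1/4})$. Hence

$$\mathbb E_tS_t=\tfrac12+o(1),\qquad\mathbb E_t(\xi_tS_t)=-m+o(1). \tag{12}$$

*Averaging.* Say that a positive sequence $w$ with $|\ln(w_{i+1}/w_i)|\le C/n$ *has rate* $\alpha$ if

$$\ln\frac{w_t}{w_i}=\alpha\,\frac{t-i}n+O(\rho)\Big(1+\frac{t-i}n\Big)\qquad(t_1\le i\le t\le t_2).$$

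Here $\alpha>0$ depends only on $\omega$. With $x=(t-i)/n$ and $\rho$ small, such a sequence satisfies $|w_i-w_te^{-\alpha x}|\le C\rho w_t(1+x)e^{-\alpha x/2}$. We sum this estimate over $i$ and apply (6) and (12). This gives, for $t\le t_2$,

$$\begin{aligned}\sum_{t_1\le i<t}w_iS_i&=\frac n{2\alpha}(w_t-w_{t_1})+O(\rho nw_t),\\ \sum_{t_1\le i<t}w_i\xi_iS_i&=-\frac{mn}\alpha(w_t-w_{t_1})+O(\rho nw_t),\end{aligned} \tag{13}$$

as well as $\sum_{t_1\le i<t}w_i\le Cnw_t$ and $w_{t_1}\le2w_t$.

By (3), (12), and (G3), the sequence $\sigma$ has rate $3a/2$. Since $v_{t_1}=O(\rho A)$ and $v_t\le4A$, the second formula in (13) gives (8).

A success that is not regular has $|\gamma_t|=o(A)$, hence $v_t=A+O(\rho A)$ by (8). As $\sigma$ has a positive rate, all such iterations lie in an interval of length $O(\rho n)$. Therefore $\mu$ has rate $b/2$, and $\mu v$ has rate $(3a+b)/2$. We insert $\gamma_{i+1}=A-v_i+O(\rho A)$ into $\ell_t=\ell_{t_1}+\sum_{t_1\le i<t}\mu_iS_i\gamma_{i+1}$ and use (13):

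$$\frac{\ell_t}n=\frac{\mu_{t_1}A}b+\frac{(\mu_t-\mu_{t_1})A}b-\frac{\mu_tv_t}{3a+b}+O(\rho\mu_tA).$$

This is (9).

*End of the phase.* Since $\sigma_t/\sigma_{t_1}\le\Gamma^{13}$, we have $t_2-t_1=O(\rho pn)$. Thus $t_2=O(n^2)<N$, and

$$\mu_0/(2\rho)\le\mu_t\le\mu_0e^{O(\rho p)}\qquad(t_1\le t\le t_2).$$

Whenever $U_t\ge u_0A$, equation (9) gives $\ell_t\asymp n\mu_tA$, and then (T1) gives $W_t=A+O(\rho A)$. One iteration changes $\gamma_t$ by $o(A)$, so $\gamma_t\ge-A-O(\rho A)$ for all $t\in[t_1,t_2]$. By (8) and (9),

$$v_t\le2A+O(\rho A),\qquad|\gamma_t|\le A+O(\rho A),\qquad U_t\ge2u_0A-O(\rho A).$$

Also $\sum_{i<t}\sigma_i\le\rho A+Cn\sigma_t\le CA$. Together with (5), this proves (10) and shows that (11) still holds at $t_2$.

Hence $\gamma_{t_2}\le-(1-\eta)W_{t_2}$. The opposite inequality holds at $t_2-1$, and both sides change by $o(A)$ in one iteration. □

In the third phase, the wall stops the solution and the step-size collapses.

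**Lemma 5.** *There is a time $t_3\in(t_2,N)$ with $\varepsilon A/4\le n\sigma_{t_3}\le\varepsilon A/2$ and $\sum_{i<t_3}\sigma_i\le CA$, such that for all $t\in[t_2,t_3]$,*

$$\ell_{t_2}/2\le\ell_t\le\ell_{t_2},\qquad\mu_{t_2}\le\mu_t\le2\mu_{t_2},\qquad\gamma_t=-W_{t_2}+O(\eta A). \tag{14}$$

PROOF. Let $\theta=\min(1/2,u_0/10)$. Let $t_3$ be the first time $t\ge t_2$ at which either $n\sigma_t\le\varepsilon A/2$ or at least $\theta n$ successes have occurred since $t_2$. Lemma 4 gives $n\sigma_{t_2}\asymp A$, so $t_3>t_2$. By (3),

$$\sigma_t\le C\,(A/n)\,e^{-a(t-t_2)/n}\qquad(t_2\le t\le t_3).$$

Hence $\sum_{i<t_3}\sigma_i\le CA$, and $t_3-t_2\le Mn$ for a constant $M$ that depends only on $\varepsilon$ and $\omega$. In particular $t_3<N$. By (5) and (G1), $|Q_t|\le C\eta\mu_{t_2}A^2$ in this phase.

*A potential function.* Let $\widehat W=(p\,\ell_{t_2})^{1/(p-1)}=W_{t_2}+o(A)$, and define

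$$\Psi_t=\widehat W+\frac{\varphi_t(\gamma_t)}{\ell_t}=\widehat W+\gamma_t+\frac{R_t(\gamma_t)}{\ell_t},\qquad D_t=\frac{\Delta\varphi_t}{\ell_t}.$$

Lemma 4 gives $0\le\widehat W+\gamma_{t_2}\le\Psi_{t_2}\le2\eta A$. We prove by induction the first two bounds in (14), together with

$$0\le\widehat W+\gamma_t\le\Psi_t\le C_*\eta A \tag{15}$$

for a constant $C_*$ that depends only on $\omega$. This implies the third bound in (14).

A failure changes none of these quantities. Consider a success at $t<t_3$. It is regular, and $\gamma_{t+1}\in[-2A,0)$. There are at most $\theta n+1$ successes in the phase, and each lowers $\ell$ by at most $4\mu_{t_2}A$. The bounds on $\mu$ and $\ell$ therefore persist.

Since $\Delta\varphi_t\le|Q_t|$, we have $D_t\le C\eta A/n$. Thus $\Psi_t+D_t<\widehat W$, which means that $\varphi_t(\gamma_{t+1})<0$. This forces $|\gamma_{t+1}|^{p-1}<p\,\ell_t$, so $\widehat W+\gamma_{t+1}\ge0$ and

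$$0\le R_t(\gamma_{t+1})/\ell_t\le\Psi_t+D_t .$$

The updates of $\ell$ and $\mu$ multiply this quotient by at most $1+C/n$. Consequently,

$$\Psi_{t+1}\le(1+C/n)(\Psi_t+D_t), \tag{16}$$

with constants $C$ that do not depend on $C_*$. As there are at most $n$ successes, (15) follows for a suitable $C_*$.

*Counting successes.* By (15) and (16), each success satisfies $-D_t\le\Psi_t-\Psi_{t+1}+C\eta A/n$. We sum over the successes and use $D_t\le C\eta A/n$ again, which gives

$$\sum_{t_2\le t<t_3}S_t|D_t|\le C\eta A .$$

Hence at most $C\sqrt\eta\,n$ successes have $B_t=0$.

To count the iterations with $B_t=1$, let $s_0=(\ell_t/4)^{1/(p-1)}\le2A$. On $[-s_0,\infty)$ we have $\varphi_t'\ge\ell_t/2$. On $(-\infty,-s_0]$ we have $\varphi_t''\ge(p-1)s_0^{p-2}\ge n\ell_t/(8A)$. By Lemma 1, the points $s$ with $|\varphi_t(s)-\varphi_t(\gamma_t)|\le\sqrt\eta\,\ell_tA/n$ thus form a set of measure at most $C\eta^{1/4}A/n$. Since $\sigma_t>\varepsilon A/(2n)$, we get $\mathbb E_tB_t\le C\eta^{1/4}/\varepsilon$.

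By (G3), the number of successes in the phase is therefore at most

$$\big(C\sqrt\eta+CM\eta^{1/4}/\varepsilon+(M+1)\eta\big)\,n ,$$

which is less than $\theta n$ for small $\eta$. So the phase ends because $n\sigma_t$ reaches $\varepsilon A/2$. □

**Proposition 1.** *Let the algorithm start in a turning state with amplitude $A$. With probability at least $1-e^{-\kappa_1n}$, there is a time $\tau\in[1,n^3]$ at which it is again in a turning state, and such that*

$$\mu_\tau\ge e\mu_0,\qquad\|\mathbf z_\tau\|\ge|\gamma_\tau|/n,\qquad\min_{t\le\tau}\|\mathbf X_t-\mathbf x_{\rm opt}\|\ge3A/n .$$

PROOF. By Section 4.1 and Lemma 2, we may assume $\gamma_0=A$ and (G1)–(G3). Take $\tau=t_3$ and $A'=|\gamma_\tau|$. By (10) and (14), we have $A'=A+O(\rho A)$ and $\mu_\tau\ge\mu_0/(2\rho)\ge e\mu_0$.

We also have $(A')^{p-1}=\ell_{t_2}e^{O(\eta p)}$ and $\ell_{t_2}\asymp n\mu_\tau A'$. This gives (T1), because $\eta$ is small compared to $\rho$. Property (T2) follows from (9) and (14), and (T3) from Lemma 5. By (5), $\|\mathbf z_\tau\|\le\sqrt n(\mu_0+C)A$, which gives (T4) for small $\rho$.

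The last success before $\tau$ had step-size at least $\varepsilon A/(8n)$ and penalty factor at least $\mu_\tau/2$. Hence (G2) gives (T5), and (G1) gives $\|\mathbf z_\tau\|\ge\varepsilon A/(16\sqrt n)\ge A'/n$.

Finally, suppose that $|\gamma_t|<A/2$ for some $t\le\tau$. Then $t_1<t<t_2$, and $\sigma_t\ge cA/n$ by (8). Applying (G1) to the last success before $t$ yields $\|\mathbf z_t\|\ge cA/\sqrt n\ge3A/n$. □

### 5.3 Slow Return

The next bound holds whatever the values of $\gamma$, $\sigma$, $\lambda$, and $\mu$. It therefore remains valid after the oscillation has broken down.

**Proposition 2.** *Let $n\ge4$ and $D\ge1$. From any state with $\|\mathbf z_0\|\ge D$,*

$$\Pr\Big(\min_{t\le D^{1/4}}\|\mathbf z_t\|\le\sqrt D\Big)\le3\sqrt n\,D^{-1/8}.$$

PROOF. The function $V(\mathbf z)=1/\max(\|\mathbf z\|,\sqrt D)$ is superharmonic on $\mathbb R^{n-1}$, since $n-1\ge3$. Therefore $\Delta V=V(\mathbf z_t+\sigma_t\boldsymbol\zeta_t)-V(\mathbf z_t)$ satisfies $\mathbb E_t\Delta V\le0$.

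Let $H(q)$ be the probability, given the state at time $t$, that $\Delta\varphi_t\le-q$. By Lemma 1, $|H(q)-H(0)|\le2|q|^{1/p}/\sigma_t$. Since $\xi_t$ and $\boldsymbol\zeta_t$ are independent,

$$\mathbb E_tV(\mathbf z_{t+1})-V(\mathbf z_t)=\mathbb E_t\big(\Delta V\,H(Q_t)\big)\le\frac2{\sigma_t}\,\mathbb E_t\big(|\Delta V|\,|Q_t|^{1/p}\big).$$

Let $L=\max(\|\mathbf z_t\|,\|\mathbf z_t+\sigma_t\boldsymbol\zeta_t\|,\sqrt D)$. Then $|Q_t|\le L^2$ and $|\Delta V|\le\sigma_t\|\boldsymbol\zeta_t\|/(L\sqrt D)$. The drift of $V$ is thus at most $2\sqrt n\,D^{1/p-1}$. By optional stopping, the probability in question is at most

$$\sqrt D\,\big(D^{-1}+2\sqrt n\,D^{1/4+1/p-1}\big)\le3\sqrt n\,D^{-1/8},$$

where we used $p\ge8$. □

### 5.4 Reaching a Turning State

We call a state *frozen* if $\mathbf X$ is the minimizer of $h(\cdot,\lambda,\mu)$. From a frozen state, the solution almost surely never moves. For the other states we prescribe a path of positive probability, as is usual in irreducibility proofs [7].

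**Proposition 3.** *Let $\bar\mu\ge1$. From any state that is not frozen, the algorithm reaches a turning state with $\mu\ge\bar\mu$ with positive probability. If $r<\|\mathbf X_0-\mathbf x_{\rm opt}\|$, it does so with positive probability while keeping $\|\mathbf X_t-\mathbf x_{\rm opt}\|>r$.*

PROOF. In a state that is not frozen, a success of arbitrarily small length has positive probability. Almost surely, the resulting state has $\gamma\ne0$ and $F\ne0$ (see the proof of (G2)), so it is not frozen. Further successes are regular if they are short enough. We can therefore prescribe any number of regular successes with arbitrarily small total displacement. By (3) and (4), sufficiently many of them lead to a state with

$$\mu\ge\bar\mu,\qquad\frac1{2b}\le\frac U\gamma\le\frac2b,\qquad\|\mathbf z\|<\sqrt n\,\mu|\gamma|,\qquad n\sigma\ge|\gamma|, \tag{17}$$

and with $\Theta:=|\gamma|^{p-2}/\mu<1/\Gamma$.

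Consider any state that satisfies (17) and $\Theta<1/\Gamma$, say with $\gamma=A>0$. Then

$$\varphi(-e^\rho A)\le e^\rho A\,(-\ell+3\mu A)<0<\varphi(A).$$

With positive probability, the next iteration is thus a success that lands arbitrarily close to $(-e^\rho A,\mathbf z)$. We follow it by $Kn$ short successes. This round multiplies $\mu$ by a factor in $[1,e^{b(K+1)}]$ and $\sigma$ by at least 2, and it ends with $U=\gamma/b+O(\rho A)$. Hence (17) holds again, and $\Theta$ has been multiplied by a factor in $[2,\Gamma]$.

After finitely many rounds, $\Theta\in[1/\Gamma,1]$. Failures always have positive probability, since $h$ is coercive, and we use them to bring $n\sigma$ into $[\varepsilon|\gamma|/2,\varepsilon|\gamma|]$. The state then satisfies (T1)–(T4). It also satisfies (T5), because $\ell$ and $\gamma$ have the same sign.

Along this path, $\mathbf z$ stays arbitrarily close to $\mathbf z_0$, and $|\gamma|$ falls below $|\gamma_0|$ by at most an arbitrarily small amount. This proves the last claim. □

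### 5.5 Lower Bounds on the Runtime

For $r>0$, let $T_r=\inf\{t:\|\mathbf X_t-\mathbf x_{\rm opt}\|\le r\}$.

**Theorem 1.** *Fix $k_1,k_2>0$ and $\omega\in(0,3)$. There are $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$, Algorithm 1 with $\chi=2^{\omega/n}$ has the following properties on problem (1).*

*(i) If $[\mathbf X_0]_1=0$, $\ \|\mathbf X_0\|\le\sqrt n$, $\ 0\le\lambda_0\le n$, $\ 1\le\mu_0\le e^{\kappa n}$, and $e^{-\kappa n}\le\sigma_0\le\kappa/n$, then*

$$\Pr\big(T_{1/n}>\exp(e^{\kappa n})\big)\ge1-e^{-\kappa n}.$$

*(ii) For every initial state and every $r\in(0,\|\mathbf X_0-\mathbf x_{\rm opt}\|)$, there is $c_0>0$ such that*

$$\Pr(T_r>t)\ge c_0\,t^{-\delta}\quad\text{for all }t\ge1,\qquad\text{where }\delta=e^{-\kappa n}.$$

*In particular, $\mathbb E\,T_r=\infty$.*

*(iii) For every initial state that is not frozen,*

$$\liminf_{t\to\infty}\frac1t\ln\mathbb E\|\mathbf X_t-\mathbf x_{\rm opt}\|\ge\frac1{4n^4}.$$

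PROOF. Let $q=e^{-\kappa_1n}$ and $\kappa=\min(\kappa_1/3,\varepsilon,\rho)$.

Suppose first that the initial state is a turning state. We apply Proposition 1 repeatedly, each time stopping at the first time that has the stated properties. This defines stopping times $0=\tau_0<\tau_1<\cdots$. By the strong Markov property, the event $\mathcal A_j$ that the first $j$ applications succeed has probability at least $(1-q)^j\ge e^{-2qj}$.

On $\mathcal A_j$, property (T1) gives $|\gamma_{\tau_i}|\ge\frac12(e^i\mu_0)^{1/p}$ for all $i\le j$. Therefore, for $j\ge1$,

$$\|\mathbf z_{\tau_j}\|\ge\frac{e^{j/p}}{2n},\qquad\|\mathbf X_t-\mathbf x_{\rm opt}\|>\frac{(e^i\mu_0)^{1/p}}n\quad\text{for }\tau_i\le t\le\tau_{i+1},\ i<j . \tag{18}$$

Let $r\le\mu_0^{1/p}/n$ and $t\ge\max(r,36n)$. Take $j=\lceil p\ln(2nt^4)\rceil\le11n\ln t$. On $\mathcal A_j$, we have $T_r>\tau_j$ and $\|\mathbf z_{\tau_j}\|\ge t^4$. Proposition 2, applied at time $\tau_j$ with $D=t^4$, gives

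$$\Pr(T_r>t)\ge t^{-22nq}\big(1-3\sqrt{n/t}\,\big). \tag{19}$$

(i) These initial states are turning states with $A=1$; for (T5), note that $F_0=\lambda_0+\mu_0+1$. With $r=1/n$ and $t=\exp(e^{\kappa n})$, inequality (19) gives

$$\Pr(T_r\le t)\le22nq\,e^{\kappa n}+3\sqrt{n/t}\le e^{-\kappa n}.$$

(ii) If the initial state is frozen, then $T_r=\infty$ almost surely. Otherwise, we use Proposition 3 with $\bar\mu=\max(1,(nr)^p)$, followed by (19). Since $22nq\le\delta$, the bound holds for all large $t$. It extends to all $t\ge1$ after decreasing $c_0$.

(iii) Start again from a turning state. On $\mathcal A_{t+1}$, the time $t$ belongs to $[\tau_i,\tau_{i+1}]$ for some $i$ with $t/n^3-1\le i\le t$. By (18),

$$\mathbb E\|\mathbf X_t-\mathbf x_{\rm opt}\|\ge\frac1n\exp\Big(\frac{t/n^3-1}{2n}-2q(t+1)\Big),$$

and $2q\le1/(4n^4)$. This bound is uniform over turning states, so Proposition 3 gives the claim for every state that is not frozen. □

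*Remark 1.* For large $n$, part (i) covers $\mathbf X_0=\mathbf 0$ and $\sigma_0=n^{-2}$, combined with the values $\lambda_0=2$ and $\mu_0\in\{1,10^3\}$ from the experiments of [4]. The initial distance to the optimum is then 1.

## 6. DISCUSSION

We constructed a smooth strongly convex problem with one linear constraint on which, in high dimension, the (1+1)-ES of [4] has infinite expected runtime and diverges in the mean. The problem lies outside the homogeneous class of [4], so the conditional theorem proved there is not contradicted. The example shows that smoothness and strong convexity cannot replace homogeneity in a global guarantee on the expected runtime. Agreement with the constrained sphere up to order $2n-1$ at the optimum is not sufficient either. In contrast to the unconstrained case, such a guarantee must restrict the behavior of $f$ far from the initial point.

Our proof uses both simplifications that were made in [4] to obtain a Markov chain: the Lagrange factor may become negative, and the penalty also acts inside the feasible domain. It does not apply to the algorithm of [2]. The restriction $\omega<3$ comes from (8) and (9), according to which $U_t$ would vanish near $\gamma_t=-3A/\omega$. We make no claim for $\omega\ge3$.

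The degree of our polynomial grows with the dimension, and we did not compute $n_0$. We leave open whether a fixed degree suffices, and whether the algorithm eventually converges on (1) with probability one.
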